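# Estimation without Sampling: Gauge Symmetry and the Local Learning Coefficient of Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local learning coefficient (LLC) of a neural network is usually estimated by averaging the loss along a run of stochastic gradient Langevin dynamics (SGLD). The usual justification is that the run samples a localized posterior. We show that, for attention, the estimator succeeds even when this justification fails. Suppose the loss depends nondegenerately on matrix products such as the query–key composite. At every factorization of the minimizer, we bound the error of one SGLD run, with polynomial dependence on the number of parameters and the conditioning. For a single head, rounding the estimate gives the exact LLC in polynomial time. In contrast, sampling the same posterior is NP-hard, already for one identifiable graph attention head whose rank exceeds that of its teacher by one. The guarantee comes from an equipartition identity supplied by the gauge symmetry.

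## 1 Introduction

Singular Learning Theory (SLT) measures the complexity of a model near a minimum by its local learning coefficient (Watanabe, 2009; Lau et al., 2025). The standard estimator runs SGLD (Welling and Teh, 2011) near the minimum and reports the rescaled average excess loss. It has been used, for example, to follow the specialization of attention heads (Wang et al., 2024). Its theory assumes exact posterior samples (Watanabe, 2013). Hitchcock and Hoogland (2025) find that such samplers recover the LLC in very large models, and they pose the explanation as an open problem.

Varadarajan et al. (2026) regard posterior sampling as the main obstacle to estimation at scale, and propose symmetry as the remedy. They use the $\mathrm{GL}(k)$ gauge symmetry of the query–key block to compute the LLC of a graph attention head at a canonical factorization. They leave open the other factorizations and the accuracy of the estimators.

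Existing guarantees do not settle this. General bounds for SGLD involve a spectral gap that can be exponentially small in the dimension (Raginsky et al., 2017). Moitra and Risteski (2020) obtain polynomial bounds for matrix factorizations whose minima form smooth manifolds. Larsson (2026) and Wang and Zhu (2026) study singular minima in the low-temperature limit of a fixed potential. Sergeant-Perthuis et al. (2026) compute the LLC exactly for two parameters. We know of no published guarantee for the estimator at a singular point that is polynomial in the number of parameters.

**Setup.** We allow any model whose loss depends on some free parameters and on finitely many products $AB^{\mathsf T}$, with a positive definite Hessian in these composite variables. The products may be query–key blocks, value–output blocks or low-rank adapters inside a nonlinear network. The identifiable head of Varadarajan et al. is the case of one product. The estimator sees only losses and gradients.

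**Our Results.** Theorem 1 shows that, with high probability, a run of duration $T$ with $N$ parameters satisfies
$$
|\hat\lambda-\lambda|\le \frac{40N\log(1/\epsilon)}{\sqrt{\gamma T}}+\frac{40(m-1)}{\log(\tau/\gamma^2)}+\frac1\kappa .
$$
The hyperparameters need only be polynomially large or small. For one head, the exact LLC is recovered in polynomially many steps (Corollary 1).

Theorem 2 shows that no proof through mixing can give this result. At the same hyperparameters, no polynomial-time algorithm samples the posterior unless $\mathrm{NP}=\mathrm{RP}$. Unconditionally, the Langevin spectral gap can be exponentially small.

The principle that an unmixed chain can still be useful appears in Balasubramanian et al. (2022) and Liu et al. (2024). What makes it apply to the LLC is the vector field of Proposition 1.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\theta_\star,\ N$ | Reference minimum and number of parameters |
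| $A,\ B,\ C=AB^{\mathsf T}$ | Factors and composite of one block |
| $p,\ q,\ r$ | Ranks of $A_\star,\ B_\star,\ C_\star$ |
| $\lambda,\ m$ | LLC and multiplicity |
| $n,\ \tau,\ \gamma$ | Sample size, inverse temperature, localization strength |
| $\epsilon,\ T$ | Step size and duration, so that there are $T/\epsilon$ steps |
| $\Lambda,\ \sigma$ | $\log(1/\epsilon)$ and $\tau/\gamma^2$ |
| $\kappa$ | Bound on dimension and conditioning |
| $X\lesssim Y$ | $X\le\kappa^{O(1)}Y$, with an absolute exponent |

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms.

## 2 SLT context and notation

### 2.1 Loss and LLC estimation

**Definition 1 (LLC and multiplicity).** Let $K$ be the population loss minus its value at a local minimum $\theta_\star$. The pair $(\lambda,m)$ is defined by $\int_{\mathcal N}e^{-\tau K}d\theta\asymp\tau^{-\lambda}(\log\tau)^{m-1}$ as $\tau\to\infty$, for all small neighbourhoods $\mathcal N$ of $\theta_\star$.

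Let $L_n$ be the average loss on $n$ independent examples. The localized posterior is
$$
\pi(\theta)\propto\exp\Big(-\tau L_n(\theta)-\frac\gamma2|\theta-\theta_\star|^2\Big).\tag{1}
$$
The estimator of Lau et al. (2025), who write $n\beta$ for $\tau$, starts at $\theta_0=\theta_\star$ and computes
$$
\theta_{j+1}=\theta_j-\epsilon\big[\tau\hat g_j+\gamma(\theta_j-\theta_\star)\big]+\sqrt{2\epsilon}\,\eta_j,
\qquad
\hat\lambda=\frac{\tau\epsilon}{T}\sum_{j=1}^{T/\epsilon}\big[L_n(\theta_j)-L_n(\theta_\star)\big].\tag{2}
$$
Here the $\eta_j$ are independent standard Gaussians, and $\hat g_j$ is the gradient on a fresh uniform minibatch of any size.

### 2.2 Attention mechanism and the learning setup

The parameter $\theta\in\mathbb R^N$ consists of a vector $\vartheta$ and finitely many blocks $(A,B)\in\mathbb R^{d\times k}\times\mathbb R^{d'\times k}$ with $k\le\min(d,d')$. The sizes may vary between blocks, and we suppress the block index. Put
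$$
z(\theta)=\big(\vartheta-\vartheta_\star,\ (AB^{\mathsf T}-A_\star B_\star^{\mathsf T})_{\rm blocks}\big).
$$

**Assumption 1 (Composite identifiability).** The loss on a random example is $\ell(z(\theta))$. There is an integer $\kappa\ge\max(N,16)$ such that:

1. Almost surely, $\ell$ is $C^3$ on $|z|\le1/\kappa$, and its first three derivatives have norm at most $\kappa$ there.
2. $\mathbb E\nabla\ell(0)=0$ and $\mathcal Q:=\mathbb E\nabla^2\ell(0)\succeq\kappa^{-1}I$.
3. The nonzero singular values of every $A_\star$, $B_\star$ and $C_\star$ lie in $[1/\kappa,\kappa]$.

One may always increase $\kappa$, so we also use it as the accuracy and confidence parameter.

In the graph attention head of Varadarajan et al. (2026), node $i$ selects a visible node $j$ with probability proportional to $\exp(h_i^{\mathsf T}AB^{\mathsf T}h_j/\sqrt k)$, up to a fixed bias. The features $h_i$ are frozen, and a teacher supplies the labels. Condition 1 holds for bounded features. Condition 2 follows from realizability and their identifiability assumption.

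### 2.3 Local normal form

For each block set
$$
a=d-p,\qquad b=d'-q,\qquad s=k-p-q+r,\qquad b_i=b+s+1-2i\quad(1\le i\le s).
$$
Then $0\le s\le\min(a,b)$. Call the block *tied* if $a=b_i$ for some $i$. There is at most one such $i$.

The next lemma extends the Schur-complement normal form of Varadarajan et al. to every factorization. It also controls the metric, on which the dynamics depends. The proof is in Appendix A.1.

**Lemma 1 (Normal form).** On a ball of radius $\kappa^{-O(1)}$ about $\theta_\star$ there are coordinates $(u,t,(V,S)_{\rm blocks})$, with $V\in\mathbb R^{a\times s}$ and $S\in\mathbb R^{s\times a}$, such that
$$
z=\mathcal M(\theta)\,\big(u,(VGS)_{\rm blocks}\big).
$$
The chart vanishes at $\theta_\star$ and has orthogonal differential there. The chart and its inverse have $C^2$ norm $\lesssim1$. Each $G$ is a constant matrix with $\|G\|\le1$ and $\|G^{-1}\|\le\kappa^3$. The matrix $\mathcal M$ is square, with $\|\mathcal M\|_{C^1}\lesssim1$ and $\|\mathcal M^{-1}\|\lesssim1$.

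Thus $K\asymp|u|^2+\sum|VGS|^2$. By Aoyagi and Watanabe (2005), twice the LLC of $|VS|^2$ at zero is $\min_{0\le j\le s}[aj+(s-j)(b-j)]$, and the multiplicity is the number of minimizing integers $j$. The bracket equals $\sum_{i\le j}a+\sum_{i>j}b_i$. Hence
$$
2\lambda=\dim u+\sum_{\rm blocks}\sum_{i=1}^s\min(a,b_i),\qquad m-1=\#\{\text{tied blocks}\}.\tag{3}
$$
For one head with $d=d'$, we have $\dim u=d^2-ab$, and this becomes
$$
2\lambda=d(k+r)-\max_{q\le i\le k+r-p}i(k+r-i)\ \ge\ dk/2.\tag{4}
$$

## 3 Gauge symmetry and an equipartition identity

For a potential $U$ and a vector field $\xi$, write
$$
\mathcal A\xi=\xi\cdot\nabla U-\operatorname{div}\xi .
$$
Section 4 shows that $\mathcal A\xi$ has small time averages when $\xi$ is bounded, whether or not the dynamics mixes. We therefore look for $\xi$ with $\mathcal A\xi\approx2(\tau K-\lambda)$ pointwise.

A field that dilates the composite produces the term $2\tau K$. We are free to add gauge directions to such a field. We choose them so that the remaining terms are nearly constant.

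### 3.1 The singular block

**Proposition 1 (Equipartition field).** Fix a block with $s\ge1$, and let $0<\delta<1/e$. Write $x=(V,S)$ and $P=VGS$. There is a locally bounded vector field $\zeta$, with locally bounded distributional divergence, such that almost everywhere
$$
\zeta\cdot\nabla P=P,\qquad|\zeta|\le|x|+\mathcal E,\qquad
\Big|\operatorname{div}\zeta-\zeta\cdot x-\sum_i\min(a,b_i)\Big|\le\mathcal E+\frac{2\cdot\mathbf 1_{\rm tied}}{\log(1/\delta)},
$$
where $\mathcal E\lesssim\delta^{-2}(1+|x|)^3|P|^{1/4}$.

*Proof.* **Step 1: a triangular gauge.** Fix $O\in\mathrm O(b)$. Take QR decompositions with positive diagonals,
$$
SO=QY,\qquad GQ=Q'\tilde G,\qquad Q,Q'\in\mathrm O(s),
$$
and put $W=VQ'$. Then $Y$ is upper trapezoidal, $\tilde G$ is upper triangular, and $PO=W\tilde GY$. The matrices $Q'$ and $\tilde G$ depend only on $Q$. By the standard QR Jacobian, Lebesgue measure is proportional to
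$$
dQ\,dW\prod_iY_{ii}^{\,s-i}\,dY.\tag{5}
$$
Our fields will keep $Q$ fixed, so lengths and inner products may be computed in $(W,Y)$.

Let $w_i$ be the columns of $W$, and $y_i$ the rows of $Y$. With respect to (5), dilation of $w_i$ has divergence $a$. Dilation of $y_i$ has divergence $(b-i+1)+(s-i)=b_i$. Define
$$
\omega=\max_{i\le j}\min(|w_i|,|y_j|)\le|x|.
$$
Appendix A.2 shows that, for Haar-distributed $O$,
$$
\mathbb E_O\,\omega\lesssim|x|^{1/2}|P|^{1/4}.\tag{6}
$$

**Step 2: one scalar equation for each latent direction.** For an integer $l\ge1$ and $\rho>0$, let
$$
f_l(\rho)=\rho^le^{\rho^2/2}\int_\rho^\infty v^{1-l}e^{-v^2/2}dv=\int_0^\infty\Big(\frac{\rho^2}{\rho^2+2v}\Big)^{l/2}e^{-v}dv .
$$
The first expression gives
$$
(l+\rho^2)f_l-\rho^2-\rho f_l'=0.\tag{7}
$$
The second gives $0\le f_l\le1$, $f_l(0+)=0$ and $|f_l'|\le l\int_0^\infty(2v)^{-1/2}e^{-v}dv\le2l$.

Let $f_0$ equal $0$ on $[0,\delta^2]$, equal $1$ on $[\delta,\infty)$, and be affine in $\log\rho$ in between. It is $\delta^{-2}$-Lipschitz. For $l=0$, the left side of (7) has absolute value at most $\delta^2+1/\log(1/\delta)\le2/\log(1/\delta)$.

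Set
$$
\phi_i=\begin{cases}f_{b_i-a}(|w_i|),&b_i\ge a,\\ 1-f_{a-b_i}(|y_i|),&b_i<a,\end{cases}
\qquad\Phi=\operatorname{diag}(\phi_i).
$$
Let $\zeta^0$ be the field $\dot W=W(I-\Phi)$, $\dot Y=\Phi Y$. Then $|\zeta^0|\le|x|$, and $\operatorname{div}\zeta^0-\zeta^0\cdot x$ is the sum over $i$ of
$$
(1-\phi_i)(a-|w_i|^2)+\phi_i(b_i-|y_i|^2)+(y_i\cdot\nabla_{y_i}-w_i\cdot\nabla_{w_i})\phi_i .
$$
If $b_i\ge a$, put $l=b_i-a$ and $\rho=|w_i|$. The summand is then
$$
a+\big[(l+\rho^2)f_l-\rho^2-\rho f_l'\big]-f_l(|w_i|)\,|y_i|^2 .
$$
The bracket is the left side of (7). The last term has size $\lesssim\delta^{-2}|w_i||y_i|^2\le\delta^{-2}\omega|x|^2$. If $b_i<a$, the same computation applies with $(a,w_i)$ and $(b_i,y_i)$ exchanged.

**Step 3: correcting the composite.** Along $\zeta^0$, the derivative of $W\tilde GY$ is $W\tilde GY+WJY$. Here $J=\tilde G\Phi-\Phi\tilde G$ is strictly upper triangular, with $J_{ij}=\tilde G_{ij}(\phi_j-\phi_i)$. Split $J=J'+J''$, where $J'$ keeps the entries with $|w_i|\le|y_j|$. Define $\zeta^1$ by
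$$
\dot W=-WJ'\tilde G^{-1},\qquad\dot Y=-\tilde G^{-1}J''Y.
$$
This cancels $WJY$, so $(\zeta^0+\zeta^1)\cdot\nabla P=P$.

Consider the part of $\zeta^1$ that comes from one pair $i<j$. If $|w_i|\le|y_j|$, it adds multiples of $w_i$ to the columns of index at least $j$. Otherwise it adds multiples of $y_j$ to the rows of index at most $i$. In both cases its length is $\lesssim\omega$.

Both shears fix $w_i$, $y_j$ and the diagonal of $Y$. They therefore preserve the measure (5) and the indicator of $\{|w_i|\le|y_j|\}$. The only divergence comes from differentiating $\phi_j-\phi_i$. Hence
$$
|\zeta^1|\lesssim\omega,\qquad|\operatorname{div}\zeta^1|\lesssim\delta^{-2}\omega .
$$

The total field has $\dot Y_{ii}=\phi_iY_{ii}$, which vanishes on the boundary $Y_{ii}=0$. Integration by parts in (5) thus has no boundary term. So the divergence computed above is the distributional divergence in $(V,S)$.

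Finally, let $\zeta=\mathbb E_O(\zeta^0+\zeta^1)$ and apply (6). ∎

### 3.2 The full model

Let $c$ be an absolute integer, chosen large compared with all exponents implied by $\lesssim$. Call the hyperparameters *admissible* if $\epsilon<1/3$ and
$$
\gamma\ge(\kappa\Lambda)^c,\qquad\sigma=\tau/\gamma^2\ge(\kappa\Lambda)^c,\qquad n\ge\kappa^c\tau,\qquad\epsilon\le(\tau(1+T))^{-c}.\tag{8}
$$
The first condition keeps the run local. The second lets it see the quartic part of the loss.

From now on, write
$$
x=\sqrt\gamma(\theta-\theta_\star),\qquad E=\tau[L_n(\theta)-L_n(\theta_\star)],\qquad U=E+\tfrac12|x|^2,
$$
$$
R^2=100N\Lambda,\qquad\mathcal D=\{|x|<R,\ U<R^2/4\}.
$$

**Proposition 2 (Equipartition identity).** Assume (8) and Assumption 1. With probability at least $1-1/(2\kappa)$ over the data, $E\ge-1$ on $|x|\le2R$, and there is a vector field $\xi$ on $\mathcal D$ with
$$
|\xi|\le2R,\qquad|\mathcal A\xi-2(E-\lambda)|\le\kappa^{-3}(2+E)+\frac{64(m-1)}{\log\sigma}.\tag{9}
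$$

*Proof.* View $L_n$ as a function of $z$, which has dimension at most $\kappa^2$. Let $g$ and $\mathcal Q_n$ be its gradient and Hessian at $0$. By Chebyshev's inequality, $|g|$ and $\|\mathcal Q_n-\mathcal Q\|$ are both at most $\kappa^3/\sqrt n$ with the stated probability.

On $|x|\le2R$ we have $|z|\lesssim R/\sqrt\gamma$. Taylor's theorem and (8) then give
$$
\tau|z|^2\le8\kappa(1+E),\qquad|z\cdot\nabla_zE-2E|\lesssim\tau|g||z|+\tau|z|^3.\tag{10}
$$

Multiply the coordinates of Lemma 1 by $\sqrt\gamma$, keep their names, and call the resulting chart $\Psi(x)$. Its differential at $0$ is orthogonal, and $\|D^2\Psi\|\lesssim\gamma^{-1/2}$. Now
$$
z=\mathcal MF,\qquad F=\big(\gamma^{-1/2}u,\ (\gamma^{-1}VGS)_{\rm blocks}\big).
$$
On $\mathcal D$, (10) gives $|u|^2\lesssim R^2\gamma/\tau$ and $|VGS|\lesssim R\sigma^{-1/2}$.

Define $\xi$ in this chart by $\dot u=u$, $\dot t=0$, and Proposition 1 in each block, with $\delta=\sigma^{-1/32}$. The errors there satisfy $\mathcal E\lesssim R^4\sigma^{-1/16}$. In particular, $|\xi|\le2R$.

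Since $\xi\cdot\nabla F=F$, we have $|\xi\cdot\nabla z-z|\lesssim R\gamma^{-1/2}|z|$. With (10), this gives
$$
|\xi\cdot\nabla E-2E|\lesssim\big(\sqrt{\tau/n}+R/\sqrt\gamma\big)(2+E).
$$

It remains to evaluate $\operatorname{div}\xi-\xi\cdot x$. The gradient of $\log|\det D\Psi|$ is $\lesssim\gamma^{-1/2}$. The gradient of $|x|^2-|\Psi|^2$ is $\lesssim R^2\gamma^{-1/2}$. So we may compute in the chart, at a cost $\lesssim R^3\gamma^{-1/2}$.

In the chart, $u$ contributes $\dim u-|u|^2$. Each block contributes $\sum_i\min(a,b_i)$, up to the error $\mathcal E$ and a further $64/\log\sigma$ if it is tied. By (3), the constants add up to $2\lambda$. By (8), all errors other than those from ties total at most $\kappa^{-3}(2+E)$. ∎

## 4 Accuracy of the estimator

The next lemma uses the Feynman–Kac method of Wu (2000). It involves no spectral gap.

**Lemma 2 (Time averages).** Let $dX_t=-\nabla U(X_t)dt+\sqrt2\,d\mathsf B_t$, where $\mathsf B$ is a Brownian motion and $U$ is $C^2$ with bounded Hessian. Let $\mathcal D$ be bounded and open. Suppose that $X_0$ has density at most $Me^{-U}$, and that $\int_{\mathcal D}e^{-U}\le M$. If $|\xi|\le H$ on $\mathcal D$ and $\mathcal A\xi$ is bounded there, then
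$$
\mathbb P\Big(X_{[0,t]}\subset\mathcal D,\ \Big|\frac1t\int_0^t\mathcal A\xi(X_v)\,dv\Big|\ge\Delta\Big)\le2M^2e^{-t\Delta^2/(4H^2)}.
$$

*Proof.* For $\psi\in C_c^\infty(\mathcal D)$ and $\nu\in\mathbb R$, integration by parts gives
$$
\nu\int(\mathcal A\xi)\psi^2e^{-U}=2\nu\int\psi\,\xi\cdot\nabla\psi\,e^{-U}\le\int\big(|\nabla\psi|^2+\nu^2H^2\psi^2\big)e^{-U}.
$$
Let $\mathcal L$ be the generator of $X$ killed on leaving $\mathcal D$. The display says that $\mathcal L+\nu\mathcal A\xi\le\nu^2H^2$ as a self-adjoint operator on $L^2(\mathcal D,e^{-U})$. By the Feynman–Kac formula,
$$
\mathbb E\big[e^{\nu\int_0^t\mathcal A\xi};\,X_{[0,t]}\subset\mathcal D\big]\le M\big\langle1,e^{t(\mathcal L+\nu\mathcal A\xi)}1\big\rangle\le M^2e^{t\nu^2H^2}.
$$
Apply Markov's inequality with $\nu=\pm\Delta/(2H^2)$. ∎

**Theorem 1 (Accuracy of one run).** Under Assumption 1 and (8), with probability at least $1-1/\kappa$ over the data and the run,
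$$
|\hat\lambda-\lambda|\le\frac{40N\Lambda}{\sqrt{\gamma T}}+\frac{40(m-1)}{\log\sigma}+\frac1\kappa .
$$

*Proof.* Fix data for which Proposition 2 holds. Multiply each example's excess loss by a smooth cutoff that equals $1$ on $|x|\le R$ and $0$ on $|x|\ge2R$. This does not change the run before it leaves $|x|\le R$.

Let $X$ be the diffusion for the modified $U$, started from $\mathcal N(0,2\bar\epsilon I)$, where $\bar\epsilon=\gamma\epsilon$. Let $\bar E$ be the average of $E(X_t)$ over $[0,\gamma T]$. Appendix A.3 verifies three facts.

- **(i)** The hypotheses of Lemma 2 hold with $M=e^{N\Lambda}$.
- **(ii)** The modified iterates can be coupled to $X$ so that $x_{j+1}=X_{j\bar\epsilon}$ for all $j<T/\epsilon$, except with probability $\kappa^{-2}$.
- **(iii)** Except with probability $\kappa^{-2}$, the path $X_{[0,\gamma T]}$ stays in $\mathcal D$, and $E(X_t)$ changes by at most $\kappa^{-3}$ within each step.

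On the events in (ii) and (iii), the cutoff is never used, and $|\hat\lambda-\bar E|\le\kappa^{-3}$.

Apply Lemma 2 with $t=\gamma T$, $H=2R$ and $\Delta=70N\Lambda/\sqrt{\gamma T}$. The exceptional probability is at most $2e^{-N\Lambda}\le\kappa^{-2}$. Outside the exceptional events, averaging (9) along the path gives
$$
2|\bar E-\lambda|\le\Delta+\kappa^{-3}\big(2+\lambda+|\bar E-\lambda|\big)+\frac{64(m-1)}{\log\sigma}.
$$
Since $\lambda\le\kappa/2$, the bound follows. The total failure probability is at most $1/(2\kappa)+3\kappa^{-2}\le1/\kappa$. ∎

If $d=d'$ in every block, then (4) gives $\lambda\ge N/8$. The first term is then a relative error of at most $320\Lambda/\sqrt{\gamma T}$. The duration needed to make it small, in units of $1/\gamma$, grows only polylogarithmically with the size of the model.

**Corollary 1 (Exact LLC in polynomial time).** Suppose Assumption 1 holds and $m\le2$, as is the case for a single head at any factorization. For a sufficiently large absolute integer $c'$, take
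$$
\gamma=\kappa^{c'},\qquad\tau=\gamma^3,\qquad n=\gamma^4,\qquad T=1,\qquad\epsilon=(2\tau)^{-c}.\tag{11}
$$
With probability at least $1-1/\kappa$, the multiple of $1/2$ nearest to $\hat\lambda$ is $\lambda$.

*Proof.* Here $\sigma=\gamma$ and $\Lambda\le4cc'\log\kappa$. For large $c'$, condition (8) holds and the error in Theorem 1 is below $1/4$. By (3), $2\lambda$ is an integer. ∎

## 5 Hardness of sampling the posterior

We now encode MAX-CUT in the posterior of one head. We use a finite design with the teacher's probabilities as soft labels, so that $L_n-L_n(\theta_\star)=K$. Corollary 1 covers this case by treating the whole design as one example.

### 5.1 An edge gadget

Let $\mathbb H$ be the quaternions, and let $0<\alpha\le1$. For $\mathbf x=(x_1,x_2)\in\mathbb H^2$, define a real $8\times8$ matrix by
$$
M(\mathbf x)(v_1,v_2)=(x_1v_1+\alpha v_2x_2,\ v_1\bar x_2+\bar x_1v_2).
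$$
This is a rescaled form of split-octonion multiplication.

**Lemma 3 (Two competing exponents).** Let $I(\nu)=\int_{|\mathbf x|\le1}\det(M^{\mathsf T}M+\nu^2)^{-1/2}d\mathbf x$. Up to absolute constants, $I(\nu)$ is at most $\nu^{-2}+\alpha\nu^{-3}$ for all $\nu>0$, and at least this quantity for $\nu\le1$.

*Proof.* Put $y_i=|x_i|^2$. Left and right quaternion multiplications are commuting normal operators. Diagonalizing them splits $M$ into four complex $2\times2$ blocks. Each has determinant $y_1-\alpha y_2$ and squared Frobenius norm $2y_1+(1+\alpha^2)y_2$. So $I(\nu)$ is a constant multiple of
$$
\iint_{y_1+y_2\le1}\frac{y_1y_2\,dy_1dy_2}{\big[(y_1-\alpha y_2)^2+\nu^2(2y_1+(1+\alpha^2)y_2)+\nu^4\big]^2}.
$$

For the upper bound, the bracket is at least $(y_1-\alpha y_2)^2+\nu^2y_2$. The integral over $y_1$ is therefore $O(\nu^{-2}+\alpha\nu^{-3}y_2^{1/2})$.

For the lower bound, restrict to $1/8\le y_2\le1/4$ and $\alpha y_2\le y_1\le(\alpha+\nu)y_2$. There the bracket is at most $4\nu^2$, and the numerator integrates to at least a constant times $\nu(\alpha+\nu)$. ∎

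The exponent of $I$ increases as $\nu$ falls below $\alpha$. This is a failure of semicontinuity of real singularity exponents, of the kind discovered by Varchenko (1976). We use it to make two scales repel each other.

### 5.2 The attention head

Take a graph with $\mu$ edges and no loops or isolated vertices. Parallel edges are allowed. Set $\alpha=\mu^{-c_0}$ for a large absolute integer $c_0$, and assume that $\mu$ is large in terms of $c_0$. Factors written $\mu^{O(1)}$ or $\mu^{O(\mu)}$ have exponents of either sign, with constants independent of $c_0$.

Split a row vector $S$ and a column vector $V$, both of length $28\mu$, as follows. The index $i$ runs over vertices, and $e=(i,j)$ runs over both orientations of each edge:
$$
S:\quad S_0\in\mathbb R^{4\mu},\ S_i\in\mathbb R^{4\deg i},\ S_e\in\mathbb H^2;
\qquad
V:\quad V_i\in\mathbb R^{2\deg i},\ V_e\in\mathbb H^2,\ V_e'\in\mathbb R^4.
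$$
With $\rho_i^2=|S_0|^2+|S_i|^2$, define
$$
\begin{aligned}
\mathcal Q_0(VS)={}&\sum_{e=(i,j)}\Big(|M(S_e)V_e|^2+\alpha^2\rho_j^2|V_e|^2+(\rho_i^2+|S_e|^2)|V_e'|^2\Big)\\
&+\sum_i(|S_0|^2+\alpha^2|S_i|^2)|V_i|^2+\alpha^4|S|^2|V|^2 .
\end{aligned}\tag{12}
$$
This is a sum of squares of linear functionals of the matrix $P=VS$, so it defines a quadratic form on all $P$. The terms $M(S_e)V_e$ give $16\mu$ functionals with eight entries each. Every other functional is a multiple of one entry.

**Lemma 4 (Realization).** One can construct in polynomial time a graph attention head on the Cayley graph of $\mathbb Z/3$ with
$$
r=112\mu+1,\qquad d=r+28\mu,\qquad k=r+1,\qquad A_\star=B_\star=\begin{bmatrix}I_r&0\\0&0\end{bmatrix}.
$$
It satisfies Assumption 1 with $\kappa$ polynomial in $\mu/\alpha$, and
$$
\mathcal Q_1(P):=\min\{\mathcal Q(\Delta C):\Delta C_{22}=P\}=\mu^{O(1)}\mathcal Q_0(P).
$$

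*Proof.* Give the three nodes features $h,h',0$, and let the first node attend to the other two. Include the rotations of this input, so that the design is invariant. If the teacher logit is bounded, such an input contributes a multiple of $(h^{\mathsf T}\Delta C\,h')^2$ to $\mathcal Q$. In a uniform design of size $\mu^{O(1)}$, the multiple is $\mu^{O(1)}$.

Name the basis vectors of $\mathbb R^r$ as $f$ and $g_{\varphi,l}$. Here $1\le l\le7$, and $\varphi$ runs over the eight-entry functionals. Put $g_{\varphi,0}=g_{\varphi,8}=0$. Let $\mathbf e_i$ be the remaining basis vectors of $\mathbb R^d$. Use three kinds of pairs $(h,h')$:

- For $\varphi(P)=\sum_{l=1}^8c_lP_{i_lj_l}$, the eight pairs $(g_{\varphi,l}-g_{\varphi,l-1}+c_l\mathbf e_{i_l},\ f+\mathbf e_{j_l})$.
- For each one-entry functional in (12), a pair that measures it.
- For each entry of $\Delta C$ outside $\Delta C_{22}$, a pair that measures it, except for the slack entries $g_{\varphi,l}^{\mathsf T}\Delta Cf$.

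The eight measurements attached to $\varphi$ add up to $\varphi(\Delta C_{22})$ plus entries that are measured separately. This gives the lower bound on $\mathcal Q_1$.

For the upper bound, set the entries of the third kind to zero. Then choose the slack entries so that seven of the eight measurements vanish.

Partial sums of the eight measurements control the slack entries. Hence $\mathcal Q\succeq\mu^{O(1)}\alpha^4I$. The other conditions of Assumption 1 are immediate. ∎

### 5.3 The posterior finds large cuts

**Theorem 2 (Hardness of sampling).** Consider the heads of Lemma 4 with the hyperparameters (11), all of which are polynomial in $d$.

1. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm samples $\pi$ within total variation distance $0.99$, in time polynomial in $d$ and the number of output bits requested.
2. For infinitely many of these heads, the Langevin diffusion of $\pi$ has spectral gap at most $e^{-d}$. The bottleneck separates two sets whose probabilities are bounded below by an absolute constant.

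*Proof.* **Step 1: reduction to the singular block.** Use the scaled chart of Proposition 2. Here $s=1$ and $G=1$. Put
$$
U_0=\tfrac\tau2\mathcal Q(\mathcal M(\theta_\star)F)+\tfrac12(|t|^2+|V|^2+|S|^2),\qquad\pi_0\propto e^{-U_0}.
$$
Wherever $U$ or $U_0$ is below $R^2/4$, we have $|x|\le R$ and $\tau|F|^2\lesssim R^2$. Taylor's theorem gives $|U-U_0|\lesssim R^3/\sqrt\gamma+R^2\gamma/\tau$ there. So $|U-U_0|\le1$, and the Jacobian of the chart lies in $[1/2,2]$.

Each potential is at least half the squared norm, and at most $1$ on the ball of radius $1/\tau$. Hence $\int e^{-U/2}\le e^{N\Lambda}$ and $\int e^{-U}\ge e^{-N\Lambda}$. It follows that
$$
\pi(U\ge R^2/8)\le e^{2N\Lambda-R^2/16}\le e^{-4N\Lambda},
$$
and likewise for $\pi_0$. Thus $\pi$ and $\pi_0$ are comparable within absolute constant factors, apart from these tails.

By Appendix A.1, $\mathcal M(\theta_\star)$ sends $VS$ to $\Delta C_{22}$ and sends $u$ bijectively onto the other blocks. Integrating out $u$ and $t$ leaves
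$$
\pi_0(V,S)\propto\exp\big(-\tfrac\sigma2\mathcal Q_1(VS)-\tfrac12|V|^2-\tfrac12|S|^2\big).\tag{13}
$$

**Step 2: the direction of $S$.** Write $\mathcal Q_1(VS)=V^{\mathsf T}\Gamma(S)V$. Integrate out $V$ and $|S|$. Since $V$ and $S$ have the same dimension, $\hat S=S/|S|$ has density proportional to
$$
\det\Gamma(\hat S)^{-1/2}\int_0^\infty\det\big(I+(\sigma v^2\Gamma(\hat S))^{-1}\big)^{-1/2}e^{-v^2/2}\,\frac{dv}v .
$$
The eigenvalues of $\Gamma(\hat S)$ lie in $[1/\kappa,\kappa]$. The determinant factor in the integral is therefore at least $1/2$ for $v\ge\kappa/\sqrt\sigma$, and always at most $\min(1,v\sqrt{\kappa\sigma})$. So the integral is comparable to $\log\sigma$, uniformly in $\hat S$.

The measure $\det\Gamma(S)^{-1/2}dS$ is invariant under dilations. We may thus represent directions by normalizing $|S_0|=1$, with Lebesgue measure on the other components. By Lemma 4, replacing $\mathcal Q_1$ by $\mathcal Q_0$ changes the density by a factor $\mu^{O(\mu)}$.

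**Step 3: repulsion along edges.** Dropping the last term of (12) increases the unnormalized density to
$$
\prod_{e=(i,j)}\frac{\det(M(S_e)^{\mathsf T}M(S_e)+\alpha^2\rho_j^2)^{-1/2}}{(\rho_i^2+|S_e|^2)^2}\ \prod_i(1+\alpha^2|S_i|^2)^{-\deg i}.
$$
By homogeneity, the numerator integrates over $|S_e|\le v$ to $I(\alpha\rho_j/v)$. Sum over the shells $v=2^l\rho_i$ and apply Lemma 3. The integral over $S_e$ is at most a constant times
$$
\alpha^{-2}\rho_i^{-4}\big[(\rho_i/\rho_j)^2+(\rho_i/\rho_j)^3\big].
$$
If $\alpha\rho_j\le\rho_i$, the ball $|S_e|\le\rho_i$ gives a matching lower bound. Multiplying the two orientations of each edge, we obtain, up to $\mu^{O(\mu)}$,
$$
\alpha^{-4\mu}\prod_{\{i,j\}}\max\Big(\frac{\rho_i}{\rho_j},\frac{\rho_j}{\rho_i}\Big)\prod_i\rho_i^{-4\deg i}(1+\alpha^2|S_i|^2)^{-\deg i}.\tag{14}
$$

Define
$$
\beta_i=\min\Big\{1,\frac{\log(\rho_i/|S_0|)}{\log(1/\alpha)}\Big\}\in[0,1],\qquad\operatorname{cut}(\beta)=\sum_{\{i,j\}}|\beta_i-\beta_j|.
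$$
Since $\max(1,\alpha\rho_i)^2\le1+\alpha^2|S_i|^2$, the product over edges in (14) is at most $\alpha^{-\operatorname{cut}(\beta)}\prod_i(1+\alpha^2|S_i|^2)^{\deg i/2}$. Also,
$$
\int\rho_i^{-4\deg i}(1+\alpha^2|S_i|^2)^{-\deg i/2}\,dS_i=O(\log(1/\alpha)).
$$
Hence $\{\operatorname{cut}(\beta)\le y\}$ has mass at most $\mu^{O(\mu)}\alpha^{-4\mu-y}$.

For a lower bound on the total mass, take a maximum cut, of size $\mathrm{MC}$. Require $|S_i|\le1$ on one side, $1/(4\alpha)\le|S_i|\le1/(2\alpha)$ on the other, and $|S_e|\le\rho_i$ for all $e=(i,j)$. Then $\alpha\rho_j\le\rho_i$ on every edge.

On this region the dropped term is $O(\mu\alpha^2|V|^2)$, while the rest of (12) is at least $\alpha^2|V|^2$. Restoring it costs only a factor $\mu^{O(\mu)}$. So the total mass is at least $\mu^{O(\mu)}\alpha^{-4\mu-\mathrm{MC}}$. For large $c_0$ we conclude that
$$
\pi_0\big(\operatorname{cut}(\beta)\le\mathrm{MC}-\mu/100\big)\le\mu^{O(\mu)}\alpha^{\mu/100}\le\mu^{-2\mu}.\tag{15}
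$$

**Step 4: proof of part 1.** Since $\mathrm{MC}\ge\mu/2$, Step 1 and (15) show that $\operatorname{cut}(\beta)\ge0.98\,\mathrm{MC}$ with $\pi$-probability $1-o(1)$. Thresholding the $\beta_i$ at a uniform level gives a cut of expected size $\operatorname{cut}(\beta)$. The best threshold does at least as well.

The coordinate $S$ is an explicit rational function of $\theta$. The density of $\pi$ is at most $2^{\mathrm{poly}(d)}$, so $|S_0|\ge2^{-\mathrm{poly}(d)}$ with probability $1-o(1)$. Polynomially many bits of $\theta$ therefore determine $\beta$ accurately enough.

A sampler would thus find a cut of size at least $0.97\,\mathrm{MC}$ with probability at least $0.01-o(1)$. Approximating MAX-CUT within any constant factor above $16/17$ is NP-hard (Håstad, 2001). Cuts can be verified, so $\mathrm{NP}=\mathrm{RP}$.

**Step 5: proof of part 2.** Take two vertices joined by $\mu$ edges. Let $\psi$ be $2(\beta_1-\beta_2)$, clipped to $[-1,1]$. The law (13) is invariant under exchanging the vertices. By (15), $\psi$ equals each of $\pm1$ with $\pi_0$-probability $1/2-o(1)$.

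The gradient of $\psi$ is supported on the event in (15), and has size $O(1/|S_0|)$. Under (13), $V$ given $S$ is a centred Gaussian with covariance at most $I$. Likewise, $S$ given $V$ is a centred Gaussian with precision at most $1+\kappa\sigma|V|^2$. Hence $\mathbb E_{\pi_0}|S_0|^{-4}\le\tau^{O(1)}$. By Cauchy–Schwarz, $\mathbb E_{\pi_0}|\nabla\psi|^2\le\tau^{O(1)}\mu^{-\mu}$.

Multiply $\psi$ by a Lipschitz function of $U$ that falls from $1$ to $0$ on $[R^2/8,R^2/4]$. By Step 1, the product equals each of $\pm1$ with $\pi$-probability bounded below. Its Dirichlet energy is at most $\tau^{O(1)}(\mu^{-\mu}+e^{-4N\Lambda})$. This is $o(e^{-d})$, because $d=O(\mu)$ and $\tau$ is polynomial in $\mu$. The variational formula for the spectral gap finishes the proof. ∎

The two theorems are consistent because (9) holds pointwise. A run may stay in the wrong part of the posterior for exponentially long, but its average loss there is still close to $\lambda/\tau$.

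## 6 Limitations and Future Work

The exponent $c$ is not optimized, and (8) asks for much smaller steps than are used in practice. When the ranks are known, (3) gives the LLC directly. Theorem 1 is a guarantee for the general-purpose estimator, which does not use them.

Composite identifiability is a real restriction. It fails, for instance, when two heads coincide. We also do not treat singular products of three or more trainable matrices.

Lemma 2 does not depend on the architecture. To extend Theorem 1 to such models, it would suffice to construct a bounded field satisfying (9).

## Appendix A: Proof details

### A.1 The normal form

It suffices to treat one block, and to append $\vartheta-\vartheta_\star$ to $u$. Rotate the rows so that $A=\binom{A_1}{A_2}$ and $B=\binom{B_1}{B_2}$, where at $\theta_\star$ the upper blocks have full row ranks $p,q$ and the lower blocks vanish. Put $C_{ij}=A_iB_j^{\mathsf T}$ and
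$$
u=(C_{11}-C_{\star,11},\ C_{12},\ C_{21}).
$$
The pseudoinverses of $A_1$ and $B_1$ give a right inverse of $du$ at $\theta_\star$, of norm $\lesssim1$.

On $\{u=0\}$, the rows of $A_2$ lie in $\ker B_1$ and the rows of $B_2$ lie in $\ker A_1$. The inner product between these two kernels has rank
$$
(k-p)-\dim(\ker A_1\cap\operatorname{im}B_1^{\mathsf T})=(k-p)-(q-r)=s.
$$
At $\theta_\star$, let $N_A,N_B\in\mathbb R^{k\times s}$ contain the principal vectors of $\ker A_1$ and $\ker B_1$ that have nonzero cosines. Let $G=N_B^{\mathsf T}N_A$ be the diagonal matrix of these cosines.

The cosines different from $1$ are also cosines between the two row spaces. They are thus nonzero singular values of $(A_1A_1^{\mathsf T})^{-1/2}C_{\star,11}(B_1B_1^{\mathsf T})^{-1/2}$, and are at least $\kappa^{-3}$.

Extend $N_A$ and $N_B$ to nearby parameters by orthogonal projection onto $\ker A_1$ and $\ker B_1$. Keep $G$ constant, and set
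$$
V=A_2N_AG^{-1},\qquad S=(N_B^{\mathsf T}N_A)^{-1}N_B^{\mathsf T}B_2^{\mathsf T}.
$$
On $\{u=0\}$ the pairing has rank $s$ and contains the invertible $s\times s$ block $N_B^{\mathsf T}N_A$. The Schur complement of that block therefore vanishes, which says that $C_{22}=VGS$ there.

On $\ker du$ at $\theta_\star$, we have $dV=dA_2N_B$ and $dS=N_A^{\mathsf T}dB_2^{\mathsf T}$. Their entries are orthonormal linear functionals on $\ker du$. Complete them to an orthonormal system by linear coordinates $t$ that vanish on $(\ker du)^\perp$.

Subtract linear functions of $u$ from $V$ and $S$, so that their differentials vanish on $(\ker du)^\perp$. This does not change them on $\{u=0\}$, and it is unnecessary at the factors of Lemma 4. Then replace $u$ by a linear image whose differential is isometric on $(\ker du)^\perp$.

The differential of the chart is now orthogonal. Every matrix inverted above has inverse of norm $\lesssim1$ on a ball of radius $\kappa^{-O(1)}$. The inverse function theorem gives the stated bounds.

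Finally, integrating the $u$-derivative gives $C_{22}-VGS=\mathcal Hu$ with $\|\mathcal H\|_{C^1}\lesssim1$. This defines a block triangular $\mathcal M$ with constant invertible diagonal blocks. The left side vanishes to second order at $\theta_\star$, so $\mathcal H(\theta_\star)=0$.

### A.2 The estimate (6)

The argument follows the range-finder analysis of Halko et al. (2011). We may assume that $S$ has rank $s$. Let $\varsigma_i$ be its $i$-th singular value. Let $X_i$ contain its first $i$ right singular vectors, and let $O_i$ contain the first $i$ columns of $O$. Put $Z_i=X_i^{\mathsf T}O_i$ and $\chi=1+\max_i\|Z_i^{-1}\|$.

The leading $i\times i$ block of $Y$ has the same singular values as $SO_i$. These are all at least $\varsigma_i/\chi$. By triangularity, $PO_i$ is the product of the first $i$ columns of $W$ with the leading blocks of $\tilde G$ and $Y$. Hence
$$
|w_i|\le\kappa^3\chi|P|/\varsigma_i .
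$$

Let $\Pi=O_{i-1}Z_{i-1}^{-1}X_{i-1}^{\mathsf T}$, with $\Pi=0$ when $i=1$. For $j\ge i$, column $j$ of $Q$ is orthogonal to the columns of $S\Pi$. Moreover, $X_{i-1}^{\mathsf T}(I-\Pi)=0$. Therefore
$$
|y_j|\le\|S(I-\Pi)\|\le\chi\varsigma_i .
$$
Multiplying the two bounds gives $\omega^2\le\kappa^3\chi^2|P|$. Since $\omega\le|x|$, it follows that $\omega\lesssim|x|^{1/2}|P|^{1/4}\chi^{1/2}$.

To bound $\chi$, obtain $O_i$ by orthonormalizing a standard Gaussian $b\times i$ matrix $\Omega$. Then $\|Z_i^{-1}\|\le|\Omega|\,\|(X_i^{\mathsf T}\Omega)^{-1}\|$. Each row of the inverse of the square Gaussian matrix $X_i^{\mathsf T}\Omega$ has norm distributed as $1/|g|$, with $g\sim\mathcal N(0,1)$. Hölder's inequality gives
$$
\mathbb E\|Z_i^{-1}\|^{1/2}\le i\,(\mathbb E|\Omega|^2)^{1/4}(\mathbb E|g|^{-2/3})^{3/4}\lesssim1 .
$$
Thus $\mathbb E\chi^{1/2}\lesssim1$, which proves (6).

### A.3 From the diffusion to SGLD

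After the cutoff, $U\ge|x|^2/2-1$ everywhere. The function $E$ is an average over examples of terms whose gradients and Hessians in $x$ are bounded by $\tau^2$. In these coordinates, (2) has step size $\bar\epsilon$. Every error of the form $\tau^{O(1)}(1+T)\bar\epsilon^{1/4}$ is at most $\kappa^{-10}$, by (8).

**(i)** We have $U\le\tau^2|x|+|x|^2/2\le1+|x|^2/(4\bar\epsilon)$. So the initial density is at most $e\,\bar\epsilon^{-N/2}e^{-U}\le e^{N\Lambda}e^{-U}$. The lower bound on $U$ shows that $\int e^{-U}$ and $\int e^{-U/2}$ are at most $e^{N\Lambda}$.

**(ii)** We first compare minibatch and full-batch steps. The Gaussian noise hides the minibatch noise, an effect also used by Das et al. (2023). Let $v,v'$ be independent copies of the gradient error at a given state. They are centred and bounded by $2\tau^2$. The $\chi^2$ divergence of the minibatch transition from the full-batch transition is
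$$
\mathbb E\,e^{\bar\epsilon\,v\cdot v'/2}-1\le4\bar\epsilon^2\tau^8 .
$$
By the chain rule, the KL divergence between the two runs is at most $\tau^{O(1)}T\bar\epsilon$.

Next, the drift of $X$ is $-x$ plus a term bounded by $\tau^2$. Hence $\mathbb E|X_t|^2\le\tau^{O(1)}$, and $\mathbb E|X_t-X_{t'}|^2\le\tau^{O(1)}\bar\epsilon$ whenever $|t-t'|\le\bar\epsilon$. By Girsanov's theorem, the KL divergence of $(X_{j\bar\epsilon})_j$ from the full-batch iterates $(x_{j+1})_j$ is at most
$$
\frac{\bar\epsilon}4|\nabla U(0)|^2+\frac14\int_0^{\gamma T}\mathbb E\big|\nabla U(X_t)-\nabla U(X_{\bar\epsilon\lfloor t/\bar\epsilon\rfloor})\big|^2dt\le\tau^{O(1)}(1+T)\bar\epsilon .
$$
Pinsker's inequality, applied to both comparisons, gives the coupling.

**(iii)** The measure $e^{-U}dx$ is invariant, so every $X_t$ has density at most $e^{N\Lambda}e^{-U}$. Thus
$$
\mathbb P\big(U(X_t)\ge R^2/8\big)\le e^{2N\Lambda-R^2/16}\le\epsilon^4 .
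$$
A union bound gives $U<R^2/8$ at the start of every step, except with probability $T\epsilon^3$.

By Doob's inequality with sixth moments, the Brownian motion moves by at most $\bar\epsilon^{1/4}$ within every step, except with probability $15N^3\gamma T\bar\epsilon^{1/2}$.

Suppose both events hold. As long as $X$ remains in $\mathcal D$, its drift is at most $2\tau^2$, so it moves by at most $2\bar\epsilon^{1/4}$ within a step. Then $U$ and $E$ change by at most $4\tau^2\bar\epsilon^{1/4}\le\kappa^{-3}$. On the boundary of $\mathcal D$ we have $U=R^2/4$, so $X$ never reaches it.
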